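# The integrated local depth over one octave of locality levels determines the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Integrated Dual Local Depth of Fernandez-Piana and Svarc measures, along random projections, how evenly a window of probability $\beta$ is split by its centre. We study which locality levels $\beta$ are needed to recover the distribution. For every $a\in(0,1/2)$, the levels in $[a,2a]$ determine every atomless distribution on a separable Banach space, with no moment, smoothness or support condition. The ratio $2$ is optimal: no compact band of levels in $(1/2,1)$ suffices, even for smooth positive densities on $\mathbb R^d$. No single level below one suffices either. However, any band suffices when the projections have no uniform piece, and one level suffices under Gaussian noise. As an application, we obtain a two-sample test that is consistent against all atomless alternatives.

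## 1 Introduction

A depth function replaces a distribution by a measure of centrality, and procedures built on it can use only the information that survives this replacement. It is therefore important to know whether a depth determines the distribution. Nagy [11] showed that halfspace depth does not. Wynne and Nagy [15] proved that, for suitable kernels, the $h$-depth does so in Hilbert spaces, by writing it as a kernel mean embedding. For spatial depth, see [13].

Local depths were designed to retain features that a centre-outward ordering hides, such as multimodality. One family uses neighbourhoods of fixed size, as in Agostinelli and Romanazzi [1]. Francisci et al. [9] showed that, after rescaling, depths of this kind converge to a power of the density as the neighbourhood shrinks.

A second family, introduced by Paindaveine and Van Bever [12], uses neighbourhoods of fixed probability $\beta$. Fernandez-Piana and Svarc [8] combined it with the integrated dual depth of Cuevas and Fraiman [6], and obtained the Integrated Dual Local Depth (IDLD) on Banach spaces. They recommend working with groups of locality levels, and they report that the levels between $0.2$ and $0.4$ are typically informative. Averages over levels are studied by Wang et al. [14].

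The arguments above do not apply to this second family. The depth is not linear in the distribution, and its limit as $\beta\to0$ is constant where the density is positive and continuous [12]. On each projection, it records neither the width of the window nor which half is heavier. To our knowledge, it was not known whether a range of local levels determines the distribution, even on the real line.

We prove that any octave $[a,2a]$ does, and that no smaller ratio works in general. In particular, the range $[0.2,0.4]$ of [8] loses no information about an atomless distribution. Removing the average over projections is a linear problem. The main work is a rigidity theorem on the line, which recovers the missing widths and signs from continuity alone.

Section 2 contains the definitions, Section 3 the main results and Section 4 the application to testing. Section 5 states what remains open. The proofs are collected in the Appendix.

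## 2 General Framework and Definitions

Let $F$ be a continuous distribution function, and let $q_F$ be its left-continuous quantile function. An *$F$-window* is an interval $[x,y]$, with centre $z=(x+y)/2$ and mass $\beta=F(y)-F(x)$. Windows exist for every $z\in\mathbb R$ and $\beta\in(0,1)$. They need not be unique when the support has gaps, but
$$s_F(z,\beta)=F(x),\qquad S_F(z,\beta)=2F(z)-F(x)-F(y)=2F(z)-2s_F(z,\beta)-\beta$$
do not depend on the choice and are continuous in $(z,\beta)$. We call $S_F$ the *imbalance*. It is the mass of the left half minus the mass of the right half. The univariate local simplicial depth is
$$LD_S^\beta(z,F)=\frac{2}{\beta^2}\big(F(y)-F(z)\big)\big(F(z)-F(x)\big)=\frac12\Big(1-\frac{S_F(z,\beta)^2}{\beta^2}\Big).\tag{1}$$

Let $\mathbb E\neq\{0\}$ be a separable real Banach space. Its dual $\mathbb E'$ carries the $\sigma$-field generated by the evaluations. Let $Q$ be a centred non-degenerate Gaussian measure on $\mathbb E'$, so that $f(x)$ has positive variance for each $x\ne0$. Write $P_f$ for the image under $f$ of a distribution $P$ on $\mathbb E$. Following [8],
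$$IDLD^\beta(x,P)=\int LD_S^\beta\big(f(x),P_f\big)\,dQ(f).$$

If $P$ is atomless, so is $P_f$ for $Q$-almost every $f$. This follows from Fubini's theorem applied to $f(X-X')$, with $X,X'$ independent of law $P$. The integrand is unchanged when $f$ is multiplied by a nonzero scalar. Hence the uniform measure on the sphere of $\mathbb R^d$ is also covered.

**Definition 1.** A set $B\subset(0,1)$ of levels is *determining* if any two atomless distributions $P,R$ on $\mathbb E$ that satisfy
$$IDLD^\beta(x,P)=IDLD^\beta(x,R)\qquad\text{for all }x\in\mathbb E,\ \beta\in B\tag{2}$$
are equal.

**Remark 1.** The local Tukey depth equals $\frac12(1-|S_F|/\beta)$. All the results below hold for its integrated version, with the same proofs.

## 3 Characterization Results

**Theorem 1.** *For every $a\in(0,1/2)$, the band $[a,2a]$ is determining.*

For many distributions, fewer levels are enough.

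**Theorem 2.** *Let $P$ and $R$ be atomless. Then (2) implies $P=R$ in each of the following cases.*

*(a) $B=[a,b]$ with $0<a<b<1$, and for $Q$-almost every $f$ there is no interval on which $P_f$ has a positive constant density.*

*(b) $B$ is a single level, and each of $P,R$ is the convolution of an arbitrary distribution with a Gaussian measure that is not a point mass.*

In general, however, Theorem 1 cannot be improved in this way.

**Theorem 3.** *(a) No single level $\beta\in(0,1)$ is determining.*

*(b) No band $[a,b]\subset(1/2,1)$ is determining. If $\mathbb E=\mathbb R^d$, the two distributions can be chosen with positive $C^\infty$ densities.*

For $1<r<2$ and $1/2<a<1/r$, part (b) applies to $[a,ra]$. Thus $2$ is the smallest ratio $r$ for which every band $[a,ra]\subset(0,1)$ is determining.

The positive results rest on three propositions. The first reduces the problem to the line. It extends two known facts: injectivity of backprojection on even functions (Ramm [16]), and the Cramér–Wold theorems for random projections [5, 6]. We include a proof in the form needed here.

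**Proposition 1.** *Let $P,R$ be atomless and $\beta\in(0,1)$. If $IDLD^\beta(\cdot,P)=IDLD^\beta(\cdot,R)$, then $LD_S^\beta(\cdot,P_f)=LD_S^\beta(\cdot,R_f)$ for $Q$-almost every $f$. If $P_f=R_f$ for $Q$-almost every $f$, then $P=R$.*

By (1), we are led to continuous distribution functions $F,G$ and levels $0<a<b<1$ such that
$$|S_F(z,\beta)|=|S_G(z,\beta)|\qquad\text{for all }z\in\mathbb R,\ \beta\in[a,b].\tag{3}$$

**Proposition 2.** *If (3) holds, then $F=G$ on some half-line $(-\infty,c]$.*

**Proposition 3.** *If (3) holds and $F\neq G$, then $b<2a$, and $F$ is affine with positive slope on some interval.*

**Remark 2.** Proposition 2 cannot be proved from windows centred in the tail alone. By the addition formula for $\tanh$, the functions $1/(e^{-x}+1)$ and $1/(e^{-x}-1)$ have the same imbalance at all sufficiently negative centres. We show that any such exceptional pair is analytic, and that it cannot be continued to the whole line.

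## 4 Empirical Version

Let $EIDLD^\beta(x,P_n)$ be the sample depth of [8]. On each projection it uses the empirical distribution function, the level $[n\beta]/n$, and the distance to the $[n\beta]$-th nearest observation as radius. For independent samples of sizes $n,m\ge2/a$ from $P$ and $R$, put
$$T_{n,m}=\sup\big|EIDLD^\beta(x,P_n)-EIDLD^\beta(x,R_m)\big|,$$
where $(x,\beta)$ runs over a countable dense subset of $\mathbb E\times[a,2a]$.

**Corollary 1.** *Let $a\in(0,1/2)$ and $\gamma\in(0,1)$. There is a constant $C_a$, depending only on $a$, with the following property. The test that rejects $P=R$ when $T_{n,m}>C_a(n^{-1/2}+m^{-1/2})/\gamma$ has level at most $\gamma$ over all atomless distributions. Its power tends to one, as $n,m\to\infty$, for every atomless pair $P\ne R$.*

## 5 Concluding Remarks

The IDLD over one octave is a complete description of an atomless distribution, and that octave may lie at an arbitrarily small scale. We have not decided whether a band with $a\le1/2$ and $b<2a$ can fail. By Proposition 3, a failure would require exactly uniform pieces. Distributions with atoms, and quantitative stability of the inversion, are not treated here.

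## 6 Appendix

### 6.1 Reduction to the line

**Proof of Proposition 1.** Put $\psi(f,t)=LD_S^\beta(t,P_f)-LD_S^\beta(t,R_f)$. For almost every $f$, this function is bounded, continuous in $t$, and tends to zero as $|t|\to\infty$. Moreover $\psi(cf,ct)=\psi(f,t)$ for $c\neq0$. Fix $e\ne0$, and let $\bar Q$ be the image of $Q$ under $f\mapsto f/f(e)$. Equality of the depths at the point $sx+te$ reads
$$\int\psi\big(f,sf(x)+t\big)\,d\bar Q(f)=0,\qquad x\in\mathbb E,\ s,t\in\mathbb R.\tag{4}$$

Take $\varphi\in C_c^\infty(\mathbb R)$ and a Schwartz function $k$ with $\hat k\in C_c^\infty(\mathbb R\setminus\{0\})$. Define a Schwartz function $\chi$ on $\mathbb R^2$ by $\hat\chi(\xi,\tau)=\varphi(\xi/\tau)\hat k(\tau)$. The image of $\chi\,ds\,dt$ under $(s,t)\mapsto sv+t$ has Fourier transform $\hat\chi(v\tau,\tau)$, so its density is $\varphi(v)k$. Integrating (4) against $\chi$ gives
$$\int\varphi(f(x))K(f)\,d\bar Q(f)=0,\qquad K(f)=\int\psi(f,t)k(t)\,dt .$$
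Let $\varphi$ tend boundedly to $v\mapsto e^{iv}$. The measure $K\,d\bar Q$ then has zero characteristic functional, so $K=0$ almost everywhere. Countably many such $k$ are dense in $\{k\in L^1:\int k=0\}$. Hence $\psi(f,\cdot)$ is constant, and therefore zero, for almost every $f$.

For the second assertion, put $\mu=P-R$ and $\langle x,y\rangle=\int f(x)f(y)\,dQ$. Since $\hat\mu(f)=0$ almost everywhere,
$$0=\int\hat\mu(f)e^{f(x)}\,dQ(f)=e^{\langle x,x\rangle/2}\int e^{i\langle x,y\rangle}e^{-\langle y,y\rangle/2}\,d\mu(y).$$
The functionals $\langle x,\cdot\rangle$ are continuous, because Gaussian variables that converge pointwise converge in $L^2$. They form a linear space that separates points, so they generate the Borel $\sigma$-field of $\mathbb E$. Thus $e^{-\langle y,y\rangle/2}d\mu(y)=0$, and $\mu=0$. ∎

### 6.2 A lemma on endpoints

Write $\Delta=F-G$. A point is *good* if $\Delta$ vanishes there, and *bad* otherwise. An $F$-window $[x,y]$ and a $G$-window $[x',y']$ *correspond* if they have the same centre $z$ and the same mass. Corresponding windows *agree* if $S_F=S_G$, that is,
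$$F(x)-G(x')=\Delta(z)=F(y)-G(y').$$
They *flip* if $S_F=-S_G$, that is, $F(x)+G(y')=F(z)+G(z)$. Condition (3) says that corresponding windows with mass in $[a,b]$ agree or flip.

The next lemma is local: it uses $F$ and $G$ only near $W$, $(W+y_0)/2$ and $y_0$. Its mirror image, for left endpoints, holds as well.

**Lemma 1.** *Let $y_0$ be a good point that is a limit of bad points. Let $W$ be an open interval to its left, on which $F$ attains neither its supremum nor its infimum. Suppose that all points of $W$ and of $(W+y_0)/2$ are good. Suppose also that, for each $w\in W$, corresponding windows close to $[w,y_0]$ agree or flip. Then:*

*(i) $2F((w+y_0)/2)=F(w)+F(y_0)$ for all $w\in W$, and $F$ is affine on $W$ with positive slope.*

*(ii) Suppose further that bad points approach $y_0$ from the right, and let $w_1=\sup W<y_0$. Assume that all points near $w_1$ and near $(w_1+y_0)/2$ are good. Assume also that corresponding windows close to $[w_1,y_0]$, and of at least its mass, agree or flip. Then $F$ is not constant on any interval $[w_1,w_1+\varepsilon]$.*

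**Proof.** Choose $\sigma=\pm1$ so that $y_0+\sigma\tau$ is bad for arbitrarily small $\tau>0$. Put
$$u(\tau)=|F(y_0+\sigma\tau)-F(y_0)|,\qquad v(\tau)=|G(y_0+\sigma\tau)-G(y_0)|,$$
$$\phi_w(\tau)=|F(w-\sigma\tau)-F(w)|,\qquad m_w=\sigma\big[2F((w+y_0)/2)-F(w)-F(y_0)\big].$$
After exchanging $F$ and $G$ if necessary, the open set $O=\{\tau>0:u(\tau)<v(\tau)\}$ accumulates at $0$. For small $\tau\in O$ there is $\tau'\in[0,\tau)$ with
$$\phi_w(\tau')+v(\tau')=\phi_w(\tau)+u(\tau).$$
The $F$-window $[w-\sigma\tau,y_0+\sigma\tau]$ then corresponds to the $G$-window $[w-\sigma\tau',y_0+\sigma\tau']$. So one of the following holds:
$$\phi_w(\tau')=\phi_w(\tau)\quad\text{and}\quad v(\tau')=u(\tau);\tag{5}$$
$$u(\tau)=\phi_w(\tau')+m_w\quad\text{and}\quad v(\tau')=\phi_w(\tau)+m_w.\tag{6}$$

*Step 1: $m_{w_0}=0$ if $w_0\in W$ lies in the support of $F$.* Otherwise (6) is impossible for $w$ near $w_0$ and small $\tau\in O$. Fix such a $\tau$, and let $\tau''<\tau$ be the largest number with $v(\tau'')=u(\tau)$. By (5), $F$ is constant between $w-\sigma\tau$ and $w-\sigma\tau''$ for every $w$ near $w_0$. Taking $w=w_0+\sigma(\tau+\tau'')/2$ shows that $F$ is constant near $w_0$, a contradiction.

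*Step 2: $u(\tau)>0$ for $\tau>0$.* The function $v$ has this property, since $O$ accumulates at $0$. Choose $w\in W$ for which $\phi_w$ has it too. Then $m_w=0$ by Step 1, and $\tau'>0$. Both (5) and (6) now give $u(\tau)>0$ for all small $\tau\in O$.

*Step 3: $F$ is strictly increasing on $W$.* Otherwise a maximal interval of constancy lies compactly in $W$. It has an endpoint $w_1$ such that, for small $\theta>0$ and $w=w_1+\sigma\theta$, we have $\phi_w(\tau)>0$ exactly when $\tau>\theta$.

Fix a small $\tau_0$. Given $\tau\in O\cap(0,\tau_0)$, choose $\theta<\tau$ so close to $\tau$ that $\phi_w(\tau)+u(\tau)<v(\theta)$. Then $\tau'<\theta$, so $\phi_w(\tau')=0<\phi_w(\tau)$. Thus (6) holds and $u(\tau)=m_w$. The same $\theta$ works for all nearby $\tau$, so $u$ is locally constant on $O\cap(0,\tau_0)$.

It follows that $v-u$ is nondecreasing on each component of this set, so each component extends to $\tau_0$. Hence $O\supset(0,\tau_0)$ and $u=0$ there. This contradicts Step 2.

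*Step 4: $F$ is affine on $W$.* We now know that $m_w=0$ and that (6) holds for each $w\in W$ and small $\tau\in O$. If $F$ is not affine, two subintervals of $W$ have chord slopes on opposite sides of some number $k$. Taking first extremal points of $F(w)-kw$ on them (last ones if $\sigma=-1$), we find $w_-,w_+\in W$ with
$$\phi_{w_-}(\tau)<k\tau<\phi_{w_+}(\tau)\qquad\text{for all small }\tau>0.$$
Fix a small $\tau\in O$, and let $\tau'_\pm>0$ be the two associated values. The first identity in (6) gives $k\tau'_->u(\tau)>k\tau'_+$. The second gives $v(\tau'_-)<k\tau<v(\tau'_+)$. This contradicts the monotonicity of $v$, and (i) is proved.

For (ii), take $\sigma=1$ and suppose that $F$ is constant just to the right of $w_1=\sup W$. The argument of Step 3 applies at this point, because the windows it uses have at least the mass of $[w_1,y_0]$. It gives the same contradiction. ∎

### 6.3 The first bad point

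**Proof of Proposition 3.** We use Proposition 2, which is proved in Section 6.4. Let $c$ be the largest number such that $(-\infty,c]$ consists of good points.

*Step 1: $q_F=q_G$ on $(a,b)$.* Suppose, say, that $y=q_F(t)<q_G(t)$ with $t\in(a,b)$. Then $G(y)<F(y)=t$.

Assume first that $F>0$ everywhere. For very negative $x$, the window $[x,y]$ has mass in $(a,b)$ and a good centre, and both imbalances are negative. So it agrees with its corresponding window, which means $G(y')=t$ and $F(x')=F(x)$. Then $x'\le x-(q_G(t)-y)$. Hence $F$ is constant on a left half-line, a contradiction.

Otherwise, let $\alpha$ be the largest number with $F(\alpha)=G(\alpha)=0$. Choose $y_1>y$ with $F(y_1),G(y_1)<b$. For $z\le(\alpha+y_1)/2$ and $\beta$ close to $b$, both windows end after $y_1$, so they start before $\alpha$. Thus $|2F(z)-\beta|=|2G(z)-\beta|$ on an interval of levels, and $z$ is good. In particular $c>(\alpha+y)/2>\alpha$, and $F>0$ to the right of $\alpha$.

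Now take an $F$-window $[x,\tilde y]$ with $x$ slightly above $\alpha$ and $\tilde y$ close to $y$. Since $G(y)<t$, the corresponding $G$-window ends a fixed distance beyond $y$, so it starts before $\alpha$. The two windows cannot agree. They therefore flip, which gives $F(\tilde y)=2F(z)$. Fixing $z$ and varying $\tilde y$ shows that $F$ is constant near $y$. This is impossible for $y=q_F(t)$.

Consequently,
$$\text{at every bad point, either }F,G\le a\text{ or }F,G\ge b.\tag{7}$$

*Step 2: $F$ has an affine piece, and $F(c)\ge b/2$.* Consider the nonempty bounded open interval
$$J=\{y>c:\ a<F(y)-F(2c-y)<b\}.$$
Let $y\in J$ be good, and let $z$ be a bad point close to $c$. Then $[2z-y,y]$ is a window of the same mass for $F$ and for $G$, and $S_F-S_G=2\Delta(z)\neq0$. Hence
$$F(z)+G(z)=F(2z-y)+F(y).\tag{8}$$

Suppose that all of $J$ is good. Letting $z\to c$ in (8) gives $S_F(c,\beta)=0$ for $\beta\in(a,b)$, so $F(c)\ge b/2$. Next, let $y$ range over a compact subinterval of $J$ on which $F(y)-F(2c-y)$ is not constant. Let $z$ range over an interval of bad points close to $c$. By (8), $F'(x)=F'(y)$ as distributions on a connected open set of pairs $(x,y)$. So $F$ is affine on both ranges, with a common slope. This slope is positive, because the mass varies.

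Suppose instead that some $y_1\in J$ is bad. Let $c_1\ge c$ be the last good point before $y_1$. By (7) and continuity, $F(c_1)\geq b$. Put
$$\beta_1=\max\{a,\,F(c_1)-F(2c-c_1)\}<b,\qquad W_1=\{w:\ \beta_1<F(c_1)-F(w)<b\}.$$
For $w\in W_1$, the window $[w,c_1]$ is centred to the left of $c$. So Lemma 1 applies with $y_0=c_1$. It gives an affine piece, and it shows that these windows have zero imbalance. Letting their mass tend to $b$ gives $F(c)\ge b/2$.

It remains to exclude $b\ge2a$. We may assume $b=2a$.

*Step 3: normalization.* We have $F(c)\ge a$. If $F(c)<b$, then (7) would make all points slightly above $c$ good. So $F(c)\ge2a$, and Lemma 1 applies with $y_0=c$ and $W=\{w:a<F(c)-F(w)<2a\}$.

Subtract $F(c)$ from both functions, and change the variable affinely so that $c=0$ and the slope on $W$ is one. For some $d$,
$$F(w)=w+d\ \text{ on }W=(-2a-d,-a-d),\qquad F(z)=z+d/2\ \text{ on }W/2 .$$
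Thus $F(-a-d)=F(-a-d/2)=-a$. Monotonicity forces $d\ge0$, and Lemma 1(ii) excludes $d>0$. Hence
$$F(x)=G(x)=x\qquad\text{on }[-2a,-a/2].\tag{9}$$

*Step 4: $F(z)+G(z)=2z$ at all small bad $z$.* If $J$ contains a good point $y$, let $z\to0$ in (8). This gives $F(-y)=-F(y)\in(-a,-a/2)$. The claim then follows from (8) and (9).

Suppose now that all of $J$ is bad. Let $c_1\geq0$ be the last good point before $J$, and put $t_1=F(c_1)\ge0$. In Step 2 we now have $\beta_1=a$, and Lemma 1 gives
$$2F\big((w+c_1)/2\big)=F(w)+t_1\qquad\text{whenever }t_1-2a<F(w)<t_1-a.$$
These centres are negative, so the left side is at most $0$. Hence $t_1\le a/2$, and $F(w)=w$ for all such $w$, by (9). Put $d_1=(c_1-t_1)/2$. Then $F(z)=z-d_1$ on the interval
$$(t_1-a+d_1,\ t_1-a/2+d_1)\subset(-\infty,0).$$
If $t_1<a/2$, some of these values of $F$ lie in $(-2a,-a/2)$, so $d_1=0$ by (9). If $t_1=a/2$, the interval is $(-a/2+d_1,d_1)$ and must lie in $(-a/2,0)$, so again $d_1=0$. In both cases $c_1=t_1$, and $F(x)=x$ on $[-2a,c_1-a/2]$.

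Let $\ell\le0$ be the largest number such that $F(x)=x$ on $[-2a,\ell]$. Take corresponding windows $[x,y]$ and $[x',y']$ with centre $\ell$ and mass in $(a,2a)$. Since $\ell\ge c_1-a/2$, the interval $[2\ell-c_1,c_1]$ has mass at most $a$ for both functions. So $y,y'>c_1$, and consequently $x,x'\in(-2a,\ell)$. Since $\ell\le0$, we also have $y<\sup J$. Therefore $y$ is bad and $x\neq x'$. The windows do not agree, so they flip with nonzero imbalance.

Move $x$ and $x'$ by $2\tau$, keeping $y$ and $y'$ fixed. For small $|\tau|$ the new windows correspond, and by continuity they still flip. Hence
$$F(\ell+\tau)+G(\ell+\tau)=2(\ell+\tau).$$
If $\ell<0$, this extends the identity $F(x)=x$ beyond $\ell$. So $\ell=0$, and the claim follows.

*Step 5: the contradiction.* We may assume that $F(\tau)<G(\tau)$ for arbitrarily small $\tau>0$. Apply (6) at a fixed $w\in W$, where $\phi_w(\tau)=\tau$ and $m_w=0$. It shows that $\tau'=F(\tau)$ satisfies $\tau'<\tau$ and $G(\tau')=\tau$. Then $F(\tau')\le\tau'<G(\tau')$, so $\tau'$ is a point of the same kind, and in particular $\tau'>0$.

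By Step 4, $F(\tau')=2\tau'-\tau$. The iterates $\tau,F(\tau),F(F(\tau)),\dots$ thus form an infinite, strictly decreasing arithmetic progression of positive numbers. This is impossible. ∎

### 6.4 The left tail

**Proof of Proposition 2.** Suppose that bad points accumulate at $-\infty$. Fix $z_0$ with $F(z_0),G(z_0)<a/2$. For $z<z_0$ and $\beta\in(a,b)$ both imbalances are negative. So corresponding windows agree, and $s_F-s_G=\Delta(z)$.

If $G$ vanished on a left half-line, we would have $s_F(z,\beta)=F(z)$ there, and $F$ would vanish on a left half-line too. Hence $G>0$ everywhere, and likewise $F>0$.

*Step 1: a conservation law.* Let $\lambda_F(z,\beta)$ be the least radius of a window. It is the left-continuous inverse of $r\mapsto F(z+r)-F(z-r)$, so
$$\Psi_F(z,\beta):=\int_0^\beta\lambda_F(z,\gamma)\,d\gamma=\max_{r\ge0}\Big\{\beta r-\int_0^r[F(z+u)-F(z-u)]\,du\Big\}.$$
The function $\Psi_F/\beta$ is the $L^1$ version of the distance to a measure of Chazal et al. [4].

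The expression in braces is $C^1$ in $z$. At every maximizing $r$, its derivative equals $S_F(z,\beta)$. Since the maximizers stay locally bounded, Danskin's envelope theorem [7] gives $\partial_z\Psi_F=S_F$. Therefore $\Psi_G-\Psi_F$ does not depend on $z<z_0$. Taking left derivatives in $\beta$,
$$\lambda_G(z,\beta)-\lambda_F(z,\beta)=\eta(\beta),\qquad z<z_0,\ \beta\in(a,b),$$
with $\eta$ left-continuous.

Letting $z\to-\infty$ gives $\eta(\beta)=q_G(\beta+)-q_F(\beta+)$. So $\eta$ is continuous and equals $q_G-q_F$. The possible radii fill the interval $[\lambda_F(z,\beta),\lambda_F(z,\beta+)]$, and similarly for $G$. Thus, for these $(z,\beta)$, the interval $[x,y]$ is an $F$-window of mass $\beta$ exactly when $[x-\eta(\beta),y+\eta(\beta)]$ is a $G$-window of that mass. Moreover,
$$F(x)-G\big(x-\eta(\beta)\big)=\Delta(z)=F(y)-G\big(y+\eta(\beta)\big).\tag{10}$$

*Step 2: monotonicity.* Take two $F$-windows with the same left end $x$, masses $\beta_1<\beta_2$, and centres $z_1<z_2<z_0$. By (10),
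$$\Delta(z_2)-\Delta(z_1)=G\big(x-\eta(\beta_1)\big)-G\big(x-\eta(\beta_2)\big).\tag{11}$$
For fixed masses, $z_2$ is arbitrary, and $z_2-z_1$ is bounded below by uniform continuity of $F$. Iterate (11) towards $-\infty$. If $\eta(\beta_1)\le\eta(\beta_2)$, we get $\Delta\ge0$ on $(-\infty,z_0)$. If $\eta(\beta_1)\ge\eta(\beta_2)$, we get $\Delta\le0$ there.

Exchanging $F$ and $G$ if necessary, $\Delta$ takes a positive value on this half-line. So $\eta$ is strictly increasing. By (11), $\Delta$ is nondecreasing on $(-\infty,z_0)$, and hence positive there.

Next, fix a small $\varepsilon>0$ and take $0<s<\varepsilon$. The $G$-windows $[q_G(s),q_G(s+\beta_i)]$, $i=1,2$, have centres below $z_0$. Of the two corresponding $F$-windows, the second starts further right and has more mass, so it ends further right. This means
$$\eta(\beta_2)-\eta(\beta_1)\le q_G(s+\beta_2)-q_G(s+\beta_1).\tag{12}$$
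Averaging over $s$ shows that $\eta$ is Lipschitz on $(a,b)$. Hence $\eta'>0$ on a set of positive measure in every subinterval. By (12), $q_G'(t)>0$ at every $t\in(a,b)$ where this derivative exists.

*Step 3: the tail is exponential.* Let $\mathcal T\subset(a,b)$ be the set of full measure where $q_F$ and $q_G$ are differentiable. Fix $t\in\mathcal T$ and $y=q_F(t)$, and let $x\to-\infty$. With $s=F(x)$, the second identity in (10) reads
$$\Delta(z)=t-G\big(q_G(t)-[\eta(t)-\eta(t-s)]\big).$$
It follows that
$$\frac{\Delta(z)}{F(2z-q_F(t))}\longrightarrow\frac{\eta'(t)}{q_G'(t)}\qquad(z\to-\infty).\tag{13}$$

We now use Karamata's argument from the theory of regular variation [2]. The limit (13) is positive for uncountably many $t$. So $F(x+h)/F(x)$ has a finite positive limit for $h$ in a dense subgroup of $\mathbb R$. This limit is multiplicative and monotone in $h$. Consequently, for some $k\ge0$ and $C>0$,
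$$F(x+h)/F(x)\to e^{kh}\ \text{ locally uniformly in }h,\qquad \Delta(z)\sim CF(2z).$$
In particular, (13) shows that $\eta'>0$ on all of $\mathcal T$.

We claim that $k>0$. Write $\mathcal F,\mathcal G,\mathcal D$ for the integrals of $F,G,\Delta$ from $-\infty$, and let $K=\sup|\eta|$. With $y$ fixed as above, (10) gives
$$\Delta\big((\xi+y)/2\big)-\Delta(\xi)\le G(\xi)-G(\xi-K)$$
for very negative $\xi$. Integrate over $\xi\le x$. The right side contributes at most $KG(x)\le KF(x)$. By Tonelli's theorem, the left side contributes at least $\int(z-w)_+\,d\Delta(w)=\mathcal D(z)$, where $z=(x+y)/2$. Hence $\mathcal D(z)=O(\Delta(z))$. If $k=0$, then $\mathcal D(z)\ge L\Delta(z-L)\sim L\Delta(z)$ for every $L$, a contradiction.

By an affine change of variable we may take $k=C=1$. Then $F(x)=e^{x+o(|x|)}$ and $\Delta(x)=o(F(x))$, so $G\sim F$. Divide the first identity in (10) by $F(x)$ and let $x\to-\infty$. We obtain
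$$Y(t):=e^{q_F(t)}=1-e^{-\eta(t)},\qquad t\in(a,b).\tag{14}$$
Thus $Y$ is Lipschitz, $0<Y<1$, and $Y'=(1-Y)\eta'>0$ almost everywhere.

*Step 4: a Riccati equation.* Fix $t\in(a,b)$ and $y=q_F(t)$. Put $G_1=G(\cdot-\eta(t))$ and $\epsilon(\xi)=\eta(t)-\eta(t-F(\xi))$. The function $\epsilon$ is continuous and nondecreasing. Integrating (10) with $y$ fixed, and then substituting $u=\xi+\epsilon(\xi)$, gives
$$\begin{aligned}\mathcal F(x)-\mathcal G(x-\eta(t))-2\mathcal D\Big(\frac{x+y}2\Big)&=\int_{-\infty}^x\big[G_1(\xi+\epsilon(\xi))-G_1(\xi)\big]\,d\xi\\&=\int_x^{x+\epsilon(x)}G_1(u)\,du-\int_{-\infty}^xG_1(\xi+\epsilon(\xi))\,d\epsilon(\xi).\end{aligned}\tag{15}$$
This quantity is nonnegative and $O(F(x)^2)$, locally uniformly in $t$. For $t\in\mathcal T$ we have $\epsilon\sim\eta'(t)F$ and $G_1\sim(1-Y(t))F$. So (15) is asymptotic to $\frac12Y'(t)F(x)^2$.

Let $\Gamma$ be the open sector of pairs $A,B>0$ with $B/(A+B)\in Y((a,b))$. Substitute $e^x=r(A+B)$ and $Y(t)=B/(A+B)$, and divide (15) by $F(\log r)^2$. By (14), the left side becomes $u_r(A+B)-v_r(A)-w_r(B)$, where
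$$u_r(X)=\frac{\mathcal F(\log rX)}{F(\log r)^2},\qquad v_r(X)=\frac{\mathcal G(\log rX)}{F(\log r)^2},\qquad w_r(X)=\frac{2\mathcal D(\frac12\log rX)}{F(\log r)^2}.$$
As $r\downarrow0$, it converges almost everywhere and locally boundedly on $\Gamma$ to
$$H(A,B)=\tfrac12(A+B)^2\rho\Big(\frac B{A+B}\Big),\qquad\rho=Y'\circ Y^{-1}.$$
Here we used that the Lipschitz map $Y$ preserves null sets. Therefore $\partial_A\partial_B(\partial_A-\partial_B)H=0$ in the sense of distributions.

Consider the three distributions
$$\partial_A\partial_BH,\qquad\partial_A(\partial_A-\partial_B)H,\qquad\partial_B(\partial_A-\partial_B)H.$$
Each is homogeneous of degree zero. Each is also annihilated by a constant vector field that is transversal to the radial direction in $\Gamma$. So all three are constant, and $H$ is a quadratic form.

Thus $\rho$ coincides almost everywhere with a polynomial of degree at most two, which we also denote by $\rho$. Since $Y'>0$ almost everywhere, preimages of null sets under $Y$ are null. Hence $Y'=\rho(Y)$ almost everywhere, and then everywhere. As a nonconstant solution of this autonomous equation, $Y$ is analytic with $Y'>0$. So
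$$q_F=\log Y,\qquad q_G=\log\frac Y{1-Y},\qquad \eta=q_G-q_F$$
are analytic on $(a,b)$, with positive derivatives.

*Step 5: the tails are analytic, and no piece is affine.* The function $\delta(s,t)=t-G\big(q_F(t)+\eta(t-s)\big)$ is analytic near $s=0$, and $\delta(s,t)=sY(t)+O(s^2)$. By (10),
$$\delta\big(F(2z-y),F(y)\big)=\Delta(z).$$
Fix $z$ and vary $y$. The implicit function theorem shows that $F$ is analytic at all very negative $x=2z-y$, with
$$F'(x)=F'(y)\,\delta_t/\delta_s=F(x)+O(F(x)^2).$$
Since $F$ is integrable at $-\infty$, we get $F(x)\sim\kappa e^x$ with $0<\kappa<\infty$. Fixing $y$ instead shows that $\Delta$ is analytic far to the left, with $\Delta'(z)=O(e^{2z})$. So $G$ is analytic there too, and $G'>0$.

In Step 4, $u_r''$ and $-v_r''$ converge as distributions on $(0,\infty)$ to the constants $\partial_A\partial_BH$ and $\partial_A(\partial_A-\partial_B)H$. Hence $(u_r-v_r)''\to\partial_A^2H=\rho(0)$. On the other hand, $\mathcal D(x)\sim\kappa e^{2x}/2$ gives $(u_r-v_r)(X)\to X^2/(2\kappa)$ locally uniformly. Thus $\rho(0)=1/\kappa\neq0$. It follows that neither $q_F'=\rho(Y)/Y$ nor $q_G'=\rho(Y)/(Y(1-Y))$ is constant.

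*Step 6: continuation.* Call a function *regular* at a point if it is analytic there with positive derivative. Define five maximal open intervals:

- $I_1$, the left half-line on which $F$ is regular;
- $I_2\supset q_F((a,b))$, on which $F$ is regular;
- $I_3$ and $I_4$, the analogous intervals for $G$;
- $I_5$, the left half-line on which $\Delta$ is analytic.

By Step 5 and analyticity, $F$ is not affine on any subinterval of $I_1$ or $I_2$. The same holds for $G$ on $I_3$ and $I_4$.

Let $\Omega$ be the set of $(z,\beta)\in\mathbb R\times(a,b)$ that have corresponding windows with $(x,y,x',y',z)\in I_1\times\dots\times I_5$. On $\Omega$, the windows are unique and depend analytically on $(z,\beta)$, and their endpoints increase with $z$. So $\Omega$ is open, each section is a half-line $(-\infty,\zeta(\beta))$, and $\Omega$ is connected. By analytic continuation, (10) and $\lambda_G=\lambda_F+\eta$ hold throughout $\Omega$.

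If $\zeta(\beta)=\infty$ for some $\beta$, then (11) makes $\Delta$ nondecreasing on $\mathbb R$. This contradicts $\Delta(+\infty)=0$. So $\zeta(\beta)$ is always finite. As $z\uparrow\zeta(\beta)$, at least one of the five points $x,y,x',y',z$ tends to the right end of its interval. Their limits satisfy
$$x'=x-\eta(\beta),\quad y'=y+\eta(\beta),\quad x+y=2z,\quad F(y)-F(x)=G(y')-G(x')=\beta .$$
Since $\eta$ is strictly increasing, the values of any two of the five points determine $\beta$. We may therefore choose a level $\beta_0$ at which exactly one of them reaches the end of its interval. Write $\zeta_0=\zeta(\beta_0)$, and let $[x_0,y_0]$ be the limiting $F$-window.

Suppose first that this point is the centre. Near $(\zeta_0,\beta_0)$, the function $s_F-s_G$ is analytic and does not depend on $\beta$. Call it $\hat\Delta(z)$. Then $S_F-S_G=2(\Delta-\hat\Delta)(z)$. If this does not vanish identically, the windows flip on an open set, where $s_F+s_G+\beta=F(z)+G(z)$. Differentiating in $\beta$ gives
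$$-\frac{F'(x)}{F'(x)+F'(y)}=\partial_\beta s_F=-\frac12 .$$
So $F'(x)=F'(y)$ on an open set of pairs, and $F$ has an affine piece in $I_1$. This is impossible. Hence $\Delta=\hat\Delta$ near $\zeta_0$, which contradicts the maximality of $I_5$.

Suppose next that the point is $y_0$. Then $\hat\lambda(z)=\lambda_G(z,\beta_0)-\eta(\beta_0)$ is analytic near $\zeta_0$, and $|\hat\lambda'|<1$. Define $\hat F$ near $y_0$ by
$$\hat F\big(z+\hat\lambda(z)\big)=F\big(z-\hat\lambda(z)\big)+\beta_0,$$
and put $\hat F=F$ near $x_0$ and near $\zeta_0$. The function $\hat F$ is regular at $y_0$, and it equals $F$ just to the left of $y_0$.

The difference $S_{\hat F}-S_G=2(\Delta(z)-s_{\hat F}+s_G)$ is analytic near $(\zeta_0,\beta_0)$, and it vanishes on the nearby part of $\Omega$. So it vanishes near that point, and (3) gives $|S_{\hat F}|=|S_F|$ there. Apply Lemma 1 to $F$ and $\hat F$, with $W$ a small neighbourhood of $x_0$. Since $F$ is not affine on $W$, we must have $F=\hat F$ near $y_0$. This contradicts the maximality of $I_2$.

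If the point is $x_0$, define $\hat F(z-\hat\lambda(z))=F(z+\hat\lambda(z))-\beta_0$ and use the mirror image of Lemma 1. For the two endpoints of the $G$-window, exchange $F$ and $G$ and replace $\eta$ by $-\eta$. Every case gives a contradiction. ∎

### 6.5 Proofs of the theorems

**Proof of Theorems 1 and 2(a).** Apply Proposition 1 to a countable dense set of levels, and use continuity in $\beta$. For almost every $f$, the distribution functions of $P_f$ and $R_f$ then satisfy (3). Proposition 3 gives $P_f=R_f$, and Proposition 1 gives $P=R$. ∎

**Proof of Theorem 2(b).** For almost every $f$, the distribution functions $F,G$ of the projections are analytic with positive derivatives. So $S_F(\cdot,\beta)$ and $S_G(\cdot,\beta)$ are analytic. They have equal squares by Proposition 1, and both are negative far to the left. Hence they are equal, and all corresponding windows of mass $\beta$ agree.

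Suppose that $\Delta$ has a positive maximum, and let $z$ be its largest maximizer. If $y'\ge y$, then $\Delta(y)\ge F(y)-G(y')=\Delta(z)$. If $y'<y$, then $x'>x$ and $\Delta(x)>F(x)-G(x')=\Delta(z)$. Both are impossible. By symmetry $F=G$, and Proposition 1 gives $P=R$. ∎

**Proof of Theorem 3.** It is enough to give examples on $\mathbb R$ for (a), and on $\mathbb R^d$ for (b). An example on $\mathbb R$ can be placed on a line $\mathbb Re\subset\mathbb E$, since $f(e)\ne0$ almost surely.

(a) Choose a lattice $w_j=w_0+j\beta/2$ that avoids $0$ and $1$ and meets $(\beta/2,1-\beta/2)$. Let $w_1,\dots,w_n$ be its points in that interval. Choose $\delta$ so that the intervals $I_j=[w_j-\delta,w_j+\delta]$, $j\in\mathbb Z$, are disjoint and avoid $0$ and $1$. Put $\omega_j=j(n+1-j)$.

Let $\mathcal K$ be the set of continuous functions $h$ that vanish off $I_1\cup\dots\cup I_n$ and are $\varepsilon\omega_j$-Lipschitz on $I_j$. It is convex and compact in the supremum norm. For small $\varepsilon$, the function $F_h(x)=x+h(x)$ is a strictly increasing distribution function on $[0,1]$.

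For $z\in[\beta/2,1-\beta/2]$ outside the interiors of the $I_j$, the window is $[z-\beta/2,z+\beta/2]$, and its imbalance is zero. For $z\in I_j$ with $1\le j\le n$, monotonicity gives $x\in I_{j-1}$ and $y\in I_{j+1}$. Both endpoints are $(1+O(\varepsilon))$-Lipschitz functions of $z$.

Define $Th(z)=(h(x)+h(y))/2$ on $I_1\cup\dots\cup I_n$, and $Th=0$ elsewhere. The map $T$ is continuous. Since $(\omega_{j-1}+\omega_{j+1})/2=\omega_j-1$, the function $Th$ is $\varepsilon(\omega_j-\frac12)$-Lipschitz on $I_j$ when $\varepsilon$ is small.

Let $\theta\neq0$ be $\varepsilon/2$-Lipschitz and supported in $I_1$. By Schauder's fixed point theorem, there are $h_\pm\in\mathcal K$ with $h_\pm=Th_\pm\pm\theta$. The imbalances of $F_{h_\pm}$ equal $\pm2\theta$ on $[\beta/2,1-\beta/2]$, so these two distributions differ. For $z<\beta/2$, the window is $[2z-\beta,\beta]$ and the imbalance does not depend on $h$. The same holds for $z>1-\beta/2$. So the two local depths coincide everywhere.

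(b) Write $x=(x_1,\bar x)\in\mathbb R^d$; the variable $\bar x$ is absent if $d=1$. Choose a smooth even function $p_0(\bar x)\asymp(1+|\bar x|)^{-d-1}$, sufficiently concentrated near zero that
$$2k:=2\int p_0>b,\qquad 2\int(1+|\bar x|)\,p_0(\bar x)\,d\bar x<1.$$
Extend it to a smooth even probability density $p(x)\geq c_0(1+|x|)^{-d-1}$, with $c_0>0$, that equals $p_0(\bar x)$ on $\{|x_1|\le1+|\bar x|\}$. For $|v|\le1$, the projection $x_1+v\cdot\bar x$ then has a distribution function with $F(t)=\frac12+kt$ on $[-1,1]$.

Choose $\delta>0$ with $k\delta\le a-\frac12$ and $\delta+b/(2k)\le1$. Take a nonzero real $\varphi\in C_c^\infty(\{|v|<1\})$. Take also a nonzero real $h\in C_c^\infty(-\delta,\delta)$ whose Fourier transform vanishes to high order at $0$. Define $\mu$ by
$$\hat\mu(\tau,\xi)=\varphi(\xi/\tau)\hat h(\tau).$$
This function is of class $C^{d+1}$, with rapidly decreasing derivatives. So $\mu$ is smooth and real, has integral zero, and is $O((1+|x|)^{-d-1})$. For small $\varepsilon$, the functions $p\pm\varepsilon\mu$ are distinct positive smooth densities.

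The projection of $\mu$ under $x_1+v\cdot\bar x$ is $\varphi(v)h$. For $|v|\ge1$, the two projected distributions therefore coincide. For $|v|<1$, their distribution functions are $F\pm H$, with $H$ supported in $(-\delta,\delta)$.

An $F$-window of mass $\beta\in[a,b]$ has $F(x)\le1-a$ and $F(y)\ge a$. Its endpoints thus avoid $(-\delta,\delta)$, and it is a window of the same mass for $F\pm H$. Hence
$$S_{F\pm H}=S_F\pm2H(z).$$
If $H(z)\ne0$, the window lies in $[-1,1]$, so $S_F=0$. In every case the two imbalances have the same absolute value. Almost every functional is a multiple of some $x_1+v\cdot\bar x$, and (2) follows. ∎

**Proof of Corollary 1.** For almost every $f$, the projected observations are almost surely distinct. Put $e_n=\|F_{f,n}-F_f\|_\infty$. The empirical mass of the sample window differs from $\beta$ by at most $2/n$. So its true mass differs from $\beta$ by at most $2e_n+2/n$.

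Both half-masses are monotone in the radius. Hence each empirical half-mass is within $4e_n+2/n$ of its population value. The error in the projected depth is therefore at most a constant, depending on $a$, times $e_n+1/n$. This bound is uniform in $x$ and in $\beta\in[a,2a]$.

The inequality $\mathbb P(e_n>t)\le2e^{-2nt^2}$ of Massart [10], together with Fubini's theorem, gives
$$E\sup_{x,\beta}\big|EIDLD^\beta(x,P_n)-IDLD^\beta(x,P)\big|\le C_an^{-1/2}.$$
Markov's inequality yields the level of the test. If $P\neq R$, then $T_{n,m}$ converges in probability to the supremum distance between the two population depths. These depths are continuous in $(x,\beta)$, so this distance is positive by Theorem 1. ∎

For the facts on Gaussian measures and characteristic functionals used in Section 6.1, see [3].
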